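# A Short Proof of the Convergence Rates for High-dimensional Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Chen (2022), which bounds the errors of constrained nuclear norm estimators in conditional latent factor models. The proof uses one two-pass regression twice. Run on the estimated coefficient matrix, it returns the estimators of the intercepts, loadings, and factors. Run on the true matrix with the same first-pass regressors, it returns their targets exactly, rotation included. The three rates then follow together, with no error expansions and no bounds on the rotation matrix or its inverse. The argument is deterministic, closes a small gap in the original proof, and works under weaker conditions that let the number of factors diverge.

## 1 Introduction

A long-standing issue in empirical finance is whether an asset's characteristics predict its return because they measure risk or because they signal mispricing. Conditional factor models keep these two channels apart. Chen (2022) studies the model

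$$
y_{it}=x_{it}'a_i+x_{it}'B_if_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}
$$

The excess return $y_{it}$ and the covariates $x_{it}\in\mathbf R^p$ are observed. The factors $f_t\in\mathbf R^K$, the coefficients $a_i\in\mathbf R^p$ and $B_i\in\mathbf R^{p\times K}$, and the noise $\varepsilon_{it}$ are not.

Chen estimates the low-rank matrix $\Pi$ with blocks $a_i+B_if_t$ by penalized least squares, and then extracts $\hat K$, $\hat a$, $\hat B$, and $\hat F$ from the estimate $\hat\Pi$ by principal components. Part (i) of Chen's Theorem 4.1 bounds the error of $\hat\Pi$. Part (ii) transfers this bound to the other estimators, up to a rotation matrix $H$. Chen's is the only earlier proof that we know of. It derives a separate error expansion for each of $\hat B$, $\hat a$, and $\hat F$. To control their terms, it bounds a matrix of eigenvalues, the inverse of that matrix, an auxiliary rotation, $H$, and $H^{-1}$.

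We replace these calculations by one observation. Given a matrix $\Gamma$, regress its rows on a constant and $\hat F$, regress its columns on the resulting slopes, and average the second-pass residuals over time. The three outputs are

$$
(\hat B,\ \hat F,\ \hat a)\ \text{ if }\Gamma=\hat\Pi,\qquad\qquad (BH,\ F(H')^{-1},\ a)\ \text{ if }\Gamma=\Pi .
$$

Both regressions are well conditioned, so after scaling the outputs differ by at most a constant times the difference of the inputs.

The paper makes three contributions. First, the three rates come from a single argument, whose only lemma is the elementary perturbation rule for products and inverses. Second, the argument needs less than the original assumptions, and in particular it permits $K\to\infty$. Third, we repair a step in part (i) where the original proof uses a sign condition that has not been assumed.

The tools for part (i) come from the statistical literature. We follow the cone argument of Negahban and Wainwright (2011), as Chen does, with the block decomposition of Recht, Fazel, and Parrilo (2010). Apart from the repair, we claim nothing new there. The stability of least squares under perturbation is also classical (Wedin, 1973; Stewart and Sun, 1990).

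The ingredients of part (ii) have precedents in econometrics. Two-pass regressions go back to Fama and MacBeth (1973), and Kelly and Pruitt (2015) run them on proxies to recover latent factors. The extraction formulas and $H$ come from Chen, Roussanov, and Wang (2021), whose bootstrap holds $\hat F$ fixed in order to preserve the rotation. Our treatment of $\hat K$ and the identity for $\hat B-BH$ are those of Chen (2022).

The closest earlier simplification is by Bai and Ng (2020), for the classical model without an intercept. They note that principal components are a fixed point of alternating regressions and obtain the same identity, but they still analyze the limit of the rotation. Related identities appear in Fan and Liao (2022), who assume that the rotation is nondegenerate, and in Liao, Tong, Wang, and Xiu (2026), who prove this separately. What we add is to run both passes on the true matrix, which makes bounds on the rotation unnecessary.

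Section 2 defines the estimators, and Section 3 states the theorem. Section 4 weakens its conditions, and Section 5 concludes. Appendices A and B contain the proofs.

## 2 Estimation Strategy

We first fix notation. The $j$th largest singular value of $A$ is $\sigma_j(A)$. The operator, Frobenius, and nuclear norms are $\|A\|_2$, $\|A\|_F$, and $\|A\|_*=\sum_j\sigma_j(A)$. The Euclidean norm is $\|\cdot\|$, and $\lambda_{\min}$ and $\lambda_{\max}$ denote extreme eigenvalues. We use three textbook inequalities, the last of which is Weyl's (see Stewart and Sun, 1990):

$$
\|A\|_*\le\sqrt{\operatorname{rank}(A)}\,\|A\|_F,\qquad 
\|AZ\|_F\le\|A\|_2\|Z\|_F,\qquad 
|\sigma_j(A)-\sigma_j(Z)|\le\|A-Z\|_2 .
$$

Limits are taken as $N\to\infty$, with $T$ either fixed or diverging. Both $p$ and $K$ may depend on $(N,T)$.

Stack the $a_i$ into $a\in\mathbf R^{Np}$, the $B_i$ into $B\in\mathbf R^{Np\times K}$, and the $f_t'$ into $F\in\mathbf R^{T\times K}$. With $1_T$ the vector of ones, put

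$$
\Pi\equiv a1_T'+BF',\qquad M_T\equiv I_T-1_T1_T'/T .
$$

Let $X_{it}$ be the $Np\times T$ matrix with $x_{it}$ in the $i$th block of column $t$ and zeros elsewhere. Then (1) reads $y_{it}=\operatorname{tr}(X_{it}'\Pi)+\varepsilon_{it}$. Given a convex set $\mathcal S\subset\mathbf R^{Np\times T}$ and a penalty level $\lambda_{NT}>0$, Chen's first step is

$$
\hat\Pi\in\operatorname*{arg\,min}_{\Gamma\in\mathcal S}\ \frac12\sum_{i,t}\big(y_{it}-\operatorname{tr}(X_{it}'\Gamma)\big)^2+\lambda_{NT}\|\Gamma\|_* . \tag{2}
$$

The second step counts the eigenvalues of $\hat\Pi M_T\hat\Pi'$ that reach a threshold $\delta_{NT}>0$:

$$
\hat K\equiv\#\{j:\ \sigma_j^2(\hat\Pi M_T)\ge\delta_{NT}\}. \tag{3}
$$

Orthonormal eigenvectors for these eigenvalues form the columns of $\hat B/\sqrt N$, and

$$
\hat F\equiv\frac{\hat\Pi'\hat B}{N},\qquad 
\hat a\equiv\Big(I_{Np}-\frac{\hat B\hat B'}{N}\Big)\frac{\hat\Pi1_T}{T}. \tag{4}
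$$

When $\hat K=0$, take $\hat B=0$.

## 3 Asymptotic Analysis

This section states Chen's Assumptions 4.1 and 4.2 and Theorem 4.1, with their content unchanged.

Let $s\equiv\operatorname{rank}(\Pi)\le K+1$. Take a full singular value decomposition $\Pi=U\Sigma V'$ with the nonzero singular values first, and let $U_2$ and $V_2$ be $U$ and $V$ without their first $s$ columns. Define

$$
\mathcal P(\Delta)\equiv U_2U_2'\Delta V_2V_2',\qquad \mathcal M(\Delta)\equiv\Delta-\mathcal P(\Delta).
$$

Writing $\mathcal S\ominus\mathcal S\equiv\{\Gamma_1-\Gamma_2:\Gamma_1,\Gamma_2\in\mathcal S\}$, the set on which the loss must have curvature is

$$
\mathcal C\equiv\{\Delta\in\mathcal S\ominus\mathcal S:\ \|\mathcal P(\Delta)\|_*\le3\|\mathcal M(\Delta)\|_*\}.
$$

**Assumption 3.1.** *The set $\mathcal S$ contains $\Pi$. There are a constant $\kappa>0$, a number $r_{NT}>0$, and functions $\mathcal Q_{NT}$ and $\mathcal L_{NT}$ such that every $\Delta\in\mathcal S\ominus\mathcal S$ satisfies:*

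*(i) $\sum_{i,t}|\operatorname{tr}(X_{it}'\Delta)|^2=\mathcal Q_{NT}(\Delta)+\mathcal L_{NT}(\Delta)$, where $|\mathcal L_{NT}(\Delta)|\le r_{NT}\|\Delta\|_*$, and where $\mathcal Q_{NT}(\Delta)\ge\kappa\|\Delta\|_F^2$ if $\Delta\in\mathcal C$;*

*(ii) $\big|\sum_{i,t}\varepsilon_{it}\operatorname{tr}(X_{it}'\Delta)\big|\le\frac12r_{NT}\|\Delta\|_*$.*

**Assumption 3.2.** *For constants $0<d_{\min}\le d_{\max}<\infty$: (i) the eigenvalues of $B'B/N$ lie in $(d_{\min},d_{\max})$ for large $N$; (ii) $\max_{t\le T}\|f_t\|<d_{\max}$; (iii) $\lambda_{\min}(F'M_TF/T)>d_{\min}$; (iv) $a'a/N<d_{\max}$; (v) $a'B=0$.*

The first assumption combines restricted strong convexity with a bound on the noise. The second makes the factors strong and identifies $a$. As in Chen (2022), $a$, $B$, and $F$ are treated as nonrandom.

**Theorem 3.1** (Chen, 2022). *Let Assumption 3.1 hold, with $0<K<\min\{Np,T\}-1$ and $\lambda_{NT}\ge2r_{NT}$, and define the estimators by (2)–(4).*

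*(i) The first-step error satisfies*

$$
\|\hat\Pi-\Pi\|_F\le\frac{3\sqrt{2(K+1)}\,\lambda_{NT}}{\kappa}.
$$

*(ii) In addition, let Assumption 3.2 hold, $\delta_{NT}/(NT)\to0$, and $\delta_{NT}/(K\lambda_{NT}^2)\to\infty$. With $H\equiv(F'M_T\hat F)(\hat F'M_T\hat F)^{-1}$,*

$$
\begin{aligned}
P(\hat K=K)&\to1,\\
\|\hat a-a\|&=O_p\big(\sqrt K\lambda_{NT}/\sqrt T\big),\\
\|\hat B-BH\|_F&=O_p\big(\sqrt K\lambda_{NT}/\sqrt T\big),\\
\|\hat F-F(H')^{-1}\|_F&=O_p\big(\sqrt K\lambda_{NT}/\sqrt N\big).
\end{aligned}
$$

The proof in Appendix A is deterministic. For all large $N$, it gives $\hat K=K$, the existence of both inverses, and the three bounds, with constants depending only on $\kappa$, $d_{\min}$, and $d_{\max}$. In applications, Assumption 3.1 and $\lambda_{NT}\ge2r_{NT}$ may hold only on events whose probability tends to one. The proof then applies on those events, so part (ii) is unaffected.

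The expansions (A.11) and (A.12) of Chen (2022) are not needed. Of the five norm bounds established in Chen's Lemma A.2 and its proof, only the one on the inverse eigenvalue matrix remains. It is read off from the inequality that proves $\hat K=K$.

**Remark 3.1.** Display (A.4) of Chen (2022) uses $\mathcal Q_{NT}(\hat\Pi-\Pi)\ge0$ to show that $\hat\Pi-\Pi\in\mathcal C$. Assumption 3.1 guarantees this sign only on $\mathcal C$, although it holds everywhere in Chen's examples. Inequality (A.2) below uses the sign of the full sum of squares instead, and yields the same constant.

## 4 Revisiting the Factor Conditions

The proof uses Assumption 3.2 only through the following consequence.

**Assumption 4.1.** *For constants $0<c_{\min}\le c_{\max}<\infty$ and all large $N$: (i) $\sigma_K(\Pi M_T)\ge c_{\min}\sqrt{NT}$; (ii) $\|\Pi\|_2\le c_{\max}\sqrt{NT}$; (iii) $a'B=0$.*

**Corollary 4.1.** *Theorem 3.1(ii) remains true with Assumption 4.1 in place of Assumption 3.2.*

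This matters for two reasons. First, Assumption 3.2 forces $K$ to be bounded, because

$$
Kd_{\min}<\operatorname{tr}(F'M_TF)/T\le\max_{t\le T}\|f_t\|^2<d_{\max}^2 .
$$

Assumption 4.1 does not. For example, it holds with $c_{\min}=c_{\max}=1$ for any $K$ when $a=0$, $F'1_T=0$, and $B'B/N=F'F/T=I_K$.

Second, replacing $(B,F)$ by $(\theta_NB,F/\theta_N)$, for any positive sequence $\theta_N$, leaves the data, the estimators, and Assumption 4.1 unchanged. It turns $H$ into $H/\theta_N$. Thus neither $H$ nor $H^{-1}$ need be bounded in Corollary 4.1, which confirms that the proof does not rely on such bounds implicitly.

## 5 Concluding Remarks

We have proved Chen's theorem by writing the second-step estimators and their targets as outputs of the same two-pass regression. This part of the argument does not use how $\hat\Pi$ was computed, so it applies to any first-step estimator with a sufficiently small Frobenius error.

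The method transfers the first-step rate and does not improve it. Faster rates and limiting distributions, such as those of Chen, Roussanov, and Wang (2021), depend on averaging of the noise and call for a finer analysis.

## Appendix A – Proof of Theorem 3.1

**Proof of Theorem 3.1:** (i) Put $\Delta\equiv\hat\Pi-\Pi\in\mathcal S\ominus\mathcal S$, $m\equiv\|\mathcal M(\Delta)\|_*$, and $n\equiv\|\mathcal P(\Delta)\|_*$. In the bases $U$ and $V$, the matrix $\Pi$ occupies the upper left $s\times s$ block, and $\mathcal P(\Delta)$ is the complementary lower right block of $\Delta$. The remaining entries of $\Delta$ form $\mathcal M(\Delta)$. They lie in $s$ rows and $s$ columns, so $\mathcal M(\Delta)$ has rank at most $2s$. Hence

$$
\|\hat\Pi\|_*\ge\|\Pi+\mathcal P(\Delta)\|_*-m=\|\Pi\|_*+n-m,\qquad m\le\sqrt{2(K+1)}\,\|\Delta\|_F. \tag{A.1}
$$

Let $q\equiv\sum_{i,t}|\operatorname{tr}(X_{it}'\Delta)|^2\ge0$. Comparing the objective in (2) at $\hat\Pi$ and at $\Pi$, and then using Assumption 3.1(ii) and (A.1), gives

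$$
q\le2\sum_{i,t}\varepsilon_{it}\operatorname{tr}(X_{it}'\Delta)+2\lambda_{NT}\big(\|\Pi\|_*-\|\hat\Pi\|_*\big)\le r_{NT}\|\Delta\|_*+2\lambda_{NT}(m-n).
$$

Since $|\mathcal L_{NT}(\Delta)|\le r_{NT}\|\Delta\|_*$ and $2r_{NT}\|\Delta\|_*\le\lambda_{NT}(m+n)$,

$$
\max\{0,\mathcal Q_{NT}(\Delta)\}\le q+r_{NT}\|\Delta\|_*\le\lambda_{NT}(3m-n). \tag{A.2}
$$

Thus $n\le3m$, that is, $\Delta\in\mathcal C$. Assumption 3.1(i) and (A.2) now give $\kappa\|\Delta\|_F^2\le3\lambda_{NT}m$, and the bound on $m$ in (A.1) proves (i).

(ii) Divide $\Pi,\hat\Pi$ by $\sqrt{NT}$, divide $a,\hat a,B,\hat B$ by $\sqrt N$, and divide $F,\hat F$ by $\sqrt T$, keeping the same symbols. This leaves $H$ unchanged. With $u\equiv1_T/\sqrt T$, the model becomes $\Pi=au'+BF'$. By Assumption 3.2,

$$
\sigma_K(\Pi M_T)\ge c_{\min},\qquad\|\Pi\|_2\le c_{\max},\qquad a'B=0, \tag{A.3}
$$

where $c_{\min}=d_{\min}$ and $c_{\max}=\sqrt{d_{\max}}(1+d_{\max})$. Indeed, $\Pi M_T\Pi'=B(F'M_TF)B'\succeq d_{\min}BB'$, and $\|\Pi\|_2\le\|a\|+\|B\|_2\|F\|_F$.

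*Step 1: the number of factors.* Put $\tau\equiv\sqrt{\delta_{NT}/(NT)}$. By part (i) and $K\ge1$,

$$
\rho\equiv\|\hat\Pi-\Pi\|_F\le\frac{6\sqrt K\lambda_{NT}}{\kappa\sqrt{NT}}. \tag{A.4}
$$

The conditions on $\delta_{NT}$ therefore give $\rho<\tau\le c_{\min}/3$ for large $N$. As $\Pi M_T=BF'M_T$ has rank at most $K$, Weyl's inequality yields

$$
\sigma_{K+1}(\hat\Pi M_T)\le\rho<\tau<2c_{\min}/3\le\sigma_K(\hat\Pi M_T). \tag{A.5}
$$

Hence $\hat K=K$. In the present units, $\hat B'\hat B=I_K$, $\hat F=\hat\Pi'\hat B$, and $\hat a=(\hat\Pi-\hat B\hat F')u$.

*Step 2: the two-pass regression.* Let $D$ be the diagonal matrix of eigenvalues associated with $\hat B$. Then $\hat\Pi M_T\hat F=\hat\Pi M_T\hat\Pi'\hat B=\hat BD$, and multiplying by $\hat B'$ gives $\hat F'M_T\hat F=D$. By (A.5), $D$ is invertible. Set $W\equiv M_T\hat FD^{-1}$, so that $W'W=D^{-1}$ and

$$
\hat\Pi W=\hat B,\qquad\Pi W=BH,\qquad\|W\|_2\le\frac{3}{2c_{\min}}. \tag{A.6}
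$$

It follows that $\|BH-\hat B\|_2\le\rho\|W\|_2\le1/2$, so $\sigma_K(BH)\ge1/2$. In particular, $H$ and $B'B$ are invertible.

For $\Gamma\in\{\hat\Pi,\Pi\}$, with the same $W$ in both cases, define

$$
B_\Gamma\equiv\Gamma W,\qquad F_\Gamma\equiv\Gamma'B_\Gamma(B_\Gamma'B_\Gamma)^{-1},\qquad a_\Gamma\equiv(\Gamma-B_\Gamma F_\Gamma')u. \tag{A.7}
$$

At $\Gamma=\hat\Pi$, these are $\hat B$, $\hat F$, and $\hat a$. At $\Gamma=\Pi$, the condition $a'B=0$ gives $\Pi'B=FB'B$, and so

$$
B_\Pi=BH,\qquad F_\Pi=FB'BH(H'B'BH)^{-1}=F(H')^{-1},\qquad a_\Pi=(\Pi-BF')u=a .
$$

*Step 3: the rates.* At both values of $\Gamma$, the inputs $\Gamma$, $W$, and $u$ of (A.7) have bounded operator norms, by (A.3), (A.6), and $\rho\le c_{\min}/3$. The only inverse in (A.7) has operator norm at most $4$. Between the two evaluations, $\Gamma$ changes by $\rho$ in Frobenius norm, while $W$ and $u$ do not change. Lemma A.1 therefore gives

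$$
\|\hat a-a\|+\|\hat B-BH\|_F+\|\hat F-F(H')^{-1}\|_F=O(\rho).
$$

Returning to the original units multiplies the first two errors by $\sqrt N$ and the third by $\sqrt T$. With (A.4), these are the stated rates. ∎

### A.1 Technical Lemma

Call a pair of matrices $(\hat A,A)$ *close* if $\|\hat A\|_2+\|A\|_2=O(1)$ and $\|\hat A-A\|_F=O(\rho)$, with constants depending only on $c_{\min}$ and $c_{\max}$.

**Lemma A.1.** *The transpose of a close pair is close, and so are the sum, difference, and product of two conformable close pairs. The inverses of a close pair are close if they exist and have operator norms $O(1)$.*

**Proof:** The operator norm bounds, and the claims for transposes, sums, and differences, are immediate. For products and inverses,

$$
\|\hat A\hat Z-AZ\|_F\le\|\hat A-A\|_F\|\hat Z\|_2+\|A\|_2\|\hat Z-Z\|_F,
$$

$$
\|\hat A^{-1}-A^{-1}\|_F=\|\hat A^{-1}(A-\hat A)A^{-1}\|_F\le\|\hat A^{-1}\|_2\|\hat A-A\|_F\|A^{-1}\|_2 .\qquad∎
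$$

## Appendix B – Proof of Corollary 4.1

**Proof of Corollary 4.1:** Appendix A uses Assumption 3.2 only to obtain (A.3), which is Assumption 4.1 in the rescaled units. None of the constants in Steps 1–3 depends on $K$. ∎
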